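\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathrm E}
\newcommand{\X}{\mathcal X}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\Fc}{\mathcal F_c(\mathbb R^p)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title{On the distribution-free estimation of deep fuzzy sets\\ at the parametric rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
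\maketitle

\begin{abstract}
The halfspaces behind the Tukey depth for fuzzy data have infinite Vapnik--Chervonenkis dimension, so the usual theory of the Tukey median does not apply to them. We show that deep fuzzy sets can nevertheless be estimated essentially as fast as deep points. For any fuzzy random variable on $\R^p$ and any level below its maximal depth, we construct an explicit, affine equivariant centre having at least that depth. Its sample version has error of order $\sqrt{p/n}$ in the metrics $\rho_r$ and of order $\sqrt{p\log(en/p)/n}$ in $d_\infty$, with sub-Gaussian tails and stability under arbitrary corruption of part of the sample. No continuity, uniqueness, symmetry or moment condition is imposed. The $d_\infty$ rate is minimax up to the logarithm. Letting the data choose the level gives a centre of almost maximal depth that is strongly consistent at every distribution, and we prove that for $p\ge2$ no estimator achieves this uniformly. The main tool is a bound of order $\sqrt{p/n}$ for the largest overlap among independent random convex sets, which holds although their coverage frequencies need not converge uniformly.
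\end{abstract}

\section{Introduction}

A depth function ranks the elements of a space by their centrality with respect to a distribution, and one of its first uses is to supply a median. For a random vector $X$ in $\R^p$, the depth of \citet{tukey} is
\[
HD(x;X):=\inf_{\|u\|=1}\PP(\langle X,u\rangle\ge\langle x,u\rangle).
\]
Two facts make it useful. Every distribution has a point of depth at least $1/(p+1)$ \citep{rado,donoho}. Moreover, halfspaces form a Vapnik--Chervonenkis (VC) class, so the sample depth is uniformly within $O(\sqrt{p/n})$ of the population depth, whatever the distribution. Bounds of this type underlie the finite-sample theory of the Tukey median \citep{chen,minsker} and of the depth regions \citep{brunel}.

Imprecise observations are often modelled as convex sets or as fuzzy sets. \citet{fuzzydepth,setdepth} extended the Tukey depth to both settings by means of support functions; see also \citet{cascos} for set-valued data. For fuzzy numbers, that is, for $p=1$, the deepest elements are related in \citet{supportmedians} to the $1$-median of \citet{sinova}, which is built from the medians of the endpoints of the levels. For $p\ge2$ this recipe is unavailable, since the pointwise median of support functions need not be a support function.

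{\bf Motivation:} \citet{source} took up the question of whether a deep fuzzy set can be recovered from a sample. They point out that fuzzy halfspaces are not a VC class, and they state consistency results, without rates, for continuous fuzzy random variables having a unique deepest element. Neither hypothesis can be checked from data, and continuity excludes common situations such as answers given on a finite linguistic scale. Even together, the two hypotheses do not ensure convergence in $d_\infty$ (Remark \ref{counter}). It is thus unclear whether any centre with guaranteed depth can be estimated for all fuzzy distributions, and how many observations that would take.

{\bf Contributions:} We answer both questions. Let $\tau^*$ be the maximal depth with respect to a fuzzy random variable; it is always at least $1/(p+1)$. For $0<t\le\tau^*$ there is a largest fuzzy set $W_t$ of depth at least $t$. Our centre $M$ is the average of $W_t$ over a window $[\tau,\tau+\eta]$, so its depth is at least $\tau$. The main result, Theorem \ref{main}, shows that if $\tau+2\eta\le\tau^*$, then the sample version satisfies
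\[
\rho_2(M_n,M)\lesssim\frac{\sigma}{\eta}\sqrt{\frac pn},
\qquad
d_\infty(M_n,M)\lesssim\frac{\sigma}{\eta}\sqrt{\frac{p\log(en/p)}{n}},
\]
up to a term of order $p/n$. The constants are universal and $\sigma$ is an interquantile distance, finite for every distribution. No other assumption is made. Theorem \ref{adaptive} chooses $\tau$ from the data and reaches almost maximal depth, consistently at every distribution. Theorem \ref{lower} shows that the order $\sqrt{p/n}$ cannot be improved in $d_\infty$, and that a data-driven choice of almost maximal depth admits no uniform rate when $p\ge2$.

Convexity takes over the role of the VC property. The directions that separate a given point from an observation form a convex set, so what has to be controlled is the largest number of independent convex sets with a common point. Theorem \ref{overlap} does so with error $\sqrt{p/n}$.

Several ingredients have precedents. The function $h$ that defines $W_t$ is, for finite families of convex sets, the depth of \citet{martinez}. For precise data $W_t$ is the Tukey region, written as an envelope of directional quantiles \citep{kong}, and averages of such regions appear in \citet{turin}. The proof of Theorem \ref{overlap} starts from the sampling lemma of convex optimization \citep{gartner,calafiore}. Counting arguments of that kind give an extra logarithm when a fixed fraction of the constraints is discarded \citep{campi}, and for general sample compression schemes this logarithm is unavoidable \citep{hanneke}. We remove it with a packing bound, of the form obtained by \citet{haussler} for VC classes, that is valid for the nearly optimal points. To our knowledge, neither Theorem \ref{overlap} nor a distribution-free rate for a deep fuzzy set in dimension $p\ge2$ has appeared before.

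{\bf Organization of the paper.} Notation and standard tools are collected in Section \ref{prelim}. The results are stated in Section \ref{results} and proved in Section \ref{proofs}. Section \ref{comp} explains how to compute the estimator, with the proof given in the Appendix, and Section \ref{concl} discusses what remains open.

\section{Preliminaries, on fuzzy sets and convexity}\label{prelim}

The levels of a function $A:\R^p\to[0,1]$ are $A_\alpha:=\{x:A(x)\ge\alpha\}$ for $\alpha\in(0,1]$, together with the closure $A_0$ of their union. We write $\Fc$ for the class of those $A$ whose levels are all non-empty, compact and convex, and call its elements fuzzy sets. The support function
\[
s_A(u,\alpha):=\max_{x\in A_\alpha}\langle x,u\rangle
\]
is sublinear in $u$. In $\alpha$ it is non-increasing, left-continuous on $(0,1]$ and right-continuous at $0$. Conversely, each finite function with these properties is the support function of one fuzzy set. Inclusion is understood level by level, and amounts to an inequality between support functions.

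Let $\Sp$ be the unit sphere, with its uniform probability. For $r\in[1,\infty)$, $\rho_r(A,B)$ is the norm of $s_A-s_B$ in $L^r(\Sp\times[0,1])$, and $d_r(A,B)$ is the $L^r[0,1]$ norm of the Hausdorff distance between the levels. Finally,
\[
d_\infty(A,B):=\sup_{u\in\Sp,\ \alpha\in[0,1]}|s_A(u,\alpha)-s_B(u,\alpha)|,
\]
so that $\rho_r\le d_r\le d_\infty$.

A fuzzy random variable is a map $\X$ from a probability space into $\Fc$ whose levels are random compact sets. Throughout, $\X_1,\X_2,\dots$ are independent copies of $\X$, and $\PP_n$ is the empirical distribution of the first $n$. An \emph{$\eps$-corruption} of the sample is obtained by replacing at most $\eps n$ observations with arbitrary fuzzy sets, which may depend on the data. The letter $C$ denotes universal constants whose value may change between occurrences.

We use Helly's theorem: a finite family of convex subsets of $\R^p$ with empty intersection has a subfamily of at most $p+1$ members with empty intersection. We also use the following consequence of Fatou's lemma:
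\begin{equation}\label{fatou}
Z_j\to Z\text{ a.s.},\quad c_j\to c,\quad \PP(Z_j\le c_j)\ge t\text{ for all }j
\quad\Longrightarrow\quad \PP(Z\le c)\ge t .
\end{equation}

The next inequalities are standard \citep[Chapters 2 and 6]{blm}. If a function $Z$ of $n$ independent variables changes by at most $1/n$ when one of them is changed, then each of the events $\pm(Z-\E Z)\ge\sqrt{z/(2n)}$ has probability at most $e^{-z}$. If $f_1,\dots,f_N$ satisfy $|f_j|\le1$ and $\PP f_j^2\le v$, then
\begin{equation}\label{maximal}
\begin{aligned}
\E\max_j|(\PP_n-\PP)f_j|^2&\le \frac{C\log(2N)}n,\\
\E\max_j|(\PP_n-\PP)f_j|&\le C\sqrt{\frac{v\log(2N)}n}+\frac{C\log(2N)}n .
\end{aligned}
\end{equation}

\section{Main results}\label{results}

The fuzzy Tukey depth of $A\in\Fc$ with respect to $\X$ \citep{fuzzydepth} can be written as
\[
D_{FT}(A;\X)=\inf_{u\in\Sp,\ \alpha\in[0,1]}\min\bigl\{\PP(s_\X(u,\alpha)\le s_A(u,\alpha)),\ \PP(s_\X(u,\alpha)\ge s_A(u,\alpha))\bigr\}.
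\]
We put $\tau^*=\tau^*(\X):=\sup_A D_{FT}(A;\X)$, and call any maximizer a Tukey median.

\subsection{A deep fuzzy centre}

For $x\in\R^p$ and $\alpha\in[0,1]$, let
\[
h(x,\alpha):=\inf_{u\in\Sp}\PP\bigl(s_\X(u,\alpha)\ge\langle x,u\rangle\bigr).
\]
This is the infimum, over closed halfspaces containing $x$, of the probability that $\X_\alpha$ meets the halfspace. For $t,\alpha\in(0,1]$, set
\[
(W_t)_\alpha:=\{x\in\R^p:h(x,\alpha)\ge t\}.
\]
The following preparatory facts come from the definitions and from Rado's theorem.

\begin{proposition}\label{structure}
Let $\X$ be any fuzzy random variable. If $(W_t)_1\neq\emptyset$, the sets $(W_t)_\alpha$ are the positive levels of some $W_t\in\Fc$. Moreover, $\tau^*\ge1/(p+1)$, and for each $t\in(0,\tau^*]$, $W_t$ is the largest fuzzy set of depth at least $t$. In particular, $W_{\tau^*}$ is the largest Tukey median.
\end{proposition}

We write $w_t:=s_{W_t}$. The sample versions $h_n$, $W_t^n$ and $w_t^n$ are obtained by using the empirical distribution. So that they are always defined, we agree that $W^n_t:=W^n_{t_n}$ for $t>t_n:=\max_xh_n(x,1)$.

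\begin{definition}\label{centre}
Let $\tau,\eta>0$ with $\tau+\eta\le\tau^*$. The \emph{fuzzy Tukey centre} $M=M^{\tau,\eta}$ and its sample version $M_n=M_n^{\tau,\eta}$ are the fuzzy sets with support functions
\[
s_M:=\frac1\eta\int_\tau^{\tau+\eta}w_t\,dt,\qquad s_{M_n}:=\frac1\eta\int_\tau^{\tau+\eta}w^n_t\,dt .
\]
\end{definition}

These are support functions of fuzzy sets, by dominated convergence. Both centres commute with non-singular affine maps of $\R^p$, because $h$ is defined through halfspaces. Since $W_{\tau+\eta}\subseteq M\subseteq W_\tau$ and both bounds have depth at least $\tau$,
\begin{equation}\label{deep}
D_{FT}(M;\X)\ge\tau .
\end{equation}
Likewise, $M_n$ has sample depth at least $\tau$ whenever $\tau+\eta\le1/(p+1)$.

\subsection{The largest overlap of random convex sets}

Let $\Gamma$ be the convex hull of a uniformly chosen subset of $N$ points on a circle. Each of these points is covered with probability $1/2$, but if $N$ is much larger than $2^n$, one of them is likely to be covered by all of $n$ independent copies. Coverage frequencies therefore satisfy no distribution-free uniform law of large numbers. Their maximum, however, behaves as it would in a VC class.

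\begin{theorem}\label{overlap}
Let $\Gamma,\Gamma_1,\dots,\Gamma_n$ be i.i.d.\ random compact convex subsets of $\R^p$, possibly empty. Then
\[
\E\max_{y\in\R^p}\frac{\#\{i:y\in\Gamma_i\}}n\le\sup_{y\in\R^p}\PP(y\in\Gamma)+C\sqrt{\frac pn}.
\]
\end{theorem}

We apply this to the maxima of $h$ over halfspaces. For $G\subseteq\R^p$, put
\[
\varphi(G,\alpha):=\sup_{x\in G}h(x,\alpha),\qquad \varphi_n(G,\alpha):=\max_{x\in G}h_n(x,\alpha).
\]

\begin{proposition}\label{key}
Let $\X$ be any fuzzy random variable, $G$ an open or closed halfspace, $\alpha\in(0,1]$ and $z\ge0$. Each of the two events
\[
\pm\bigl(\varphi_n(G,\alpha)-\varphi(G,\alpha)\bigr)\ge C\sqrt{\frac pn}+\sqrt{\frac z{2n}}
\]
has probability at most $e^{-z}$.
\end{proposition}

\subsection{Distribution-free rates}

For $n\ge p$, $z\ge0$ and $\eps\ge0$, let
\begin{equation}\label{delta}
\delta:=\eps+C_0\sqrt{\frac{p\log(en/p)+z}{n}},
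\end{equation}
where $C_0$ is a sufficiently large universal constant. The next result plays the role that the Dvoretzky--Kiefer--Wolfowitz band has for real quantiles.

\begin{theorem}\label{band}
Let $\X$ be any fuzzy random variable, $0<a<b\le\tau^*$ and $R:=\diam (W_a)_0$. With probability at least $1-e^{-z}$, the sets $W^n_t$ computed from any $\eps$-corruption of the sample satisfy
\[
w_{t+\delta}(u,\alpha)-\frac{Rp}n\le w^n_t(u,\alpha)\le w_{t-\delta}(u,\alpha)+\frac{Rp}n
\]
for all $t\in[a+\delta,b-\delta]$, $u\in\Sp$ and $\alpha\in[0,1]$. On the same event, all these $t$ satisfy $t\le t_n$.
\end{theorem}

Averaging over $t$ turns an error in the level into an error in distance. This gives the main result.

\begin{theorem}\label{main}
Let $\X$ be any fuzzy random variable, and let $0<\eta<\tau$ satisfy $\tau+2\eta\le\tau^*$. Put
\[
\sigma:=d_\infty(W_{\tau-\eta},W_{\tau+2\eta}),\qquad R:=\diam(W_{\tau-\eta})_0,
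\]
so that $\sigma\le R<\infty$. The centre $M$ has depth at least $\tau$. If $\delta\le\eta$, the following bounds hold simultaneously for the centres $M_n$ of all $\eps$-corruptions of the sample.
\begin{itemize}
\item[(a)] With probability at least $1-e^{-z}$,
\[
d_\infty(M_n,M)\le\frac\sigma\eta\left(\eps+C_0\sqrt{\frac{p\log(en/p)+z}{n}}\right)+\frac{Rp}n .
\]
\item[(b)] For each $r\in[1,\infty)$, with probability at least $1-2e^{-z}$,
\[
\rho_r(M_n,M)\le\frac\sigma\eta\left(\eps+C\sqrt{\frac{p+r+z}{n}}\right)+\frac{Rp}n .
\]
\end{itemize}
\end{theorem}

The one hypothesis on $\X$ is that some fuzzy set has depth at least $\tau+2\eta$, and it is automatic if $\tau+2\eta\le1/(p+1)$. Taking $\eps=0$ and $z=2\log n$, the Borel--Cantelli lemma yields the following.

\begin{corollary}\label{universal}
Let $0<\eta<\tau$ and $\tau+2\eta\le1/(p+1)$. For every fuzzy random variable, $M$ has depth at least $\tau$, $M_n$ has sample depth at least $\tau$, and
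\[
d_\infty(M_n,M)=O\bigl(\sqrt{\log n/n}\bigr)\quad\text{almost surely.}
\]
\end{corollary}

\begin{remark}
If $\tau^*$ is known, Theorem \ref{band} also applies to the largest Tukey median itself. For $\delta\le\tau^*/4$ and $R=\diam(W_{\tau^*/2})_0$ it gives, with probability at least $1-e^{-z}$,
\[
d_\infty(W^n_{\tau^*-\delta},W_{\tau^*})\le d_\infty(W_{\tau^*-2\delta},W_{\tau^*})+Rp/n .
\]
\end{remark}

\subsection{Consistency at almost maximal depth}

In general $\tau^*$ has to be estimated. Depths defined by an infimum are sensitive to ties, as \citet{gijbels} showed for functional data, so we allow a vanishing tolerance. Let
\[
\widetilde D_n(A):=\inf_{u,\alpha}\min\Bigl\{\PP_n\bigl(s_\X(u,\alpha)\le s_A(u,\alpha)+\tfrac1n\bigr),\ \PP_n\bigl(s_\X(u,\alpha)\ge s_A(u,\alpha)-\tfrac1n\bigr)\Bigr\}
\]
and $\hat\tau_n:=\max_A\widetilde D_n(A)$. By Proposition \ref{structure}, $\hat\tau_n\ge1/(p+1)$.

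\begin{theorem}\label{adaptive}
Let $0<4\eta<1/(p+1)$. For every fuzzy random variable, almost surely,
\[
\hat\tau_n\to\tau^*\qquad\text{and}\qquad d_\infty\bigl(M_n^{\hat\tau_n-3\eta,\eta},M^{\tau^*-3\eta,\eta}\bigr)\to0 .
\]
The limit has depth at least $\tau^*-3\eta$.
\end{theorem}

\subsection{Optimality}

The next lower bounds hold for every choice of centre and every estimator $T_n$, that is, every measurable function of the sample with values in $\Fc$. They are stated for $d_1$, and hence hold for $d_\infty$.

\begin{theorem}\label{lower}
\begin{itemize}
\item[(a)] Let $X_\theta\sim N(\theta,I_p)$, regarded as a fuzzy random variable, and let $\tau>0$. If $T:\R^p\to\Fc$ is measurable and $D_{FT}(T(\theta);X_\theta)\ge\tau$ for all $\theta$, then every estimator satisfies
\[
\sup_\theta\E_\theta\,d_1(T_n,T(\theta))\ge\frac12\sqrt{\frac pn}.
\]
\item[(b)] Let $p\ge2$. For every $n$ and every estimator $T_n$, there is a fuzzy random variable with levels in $[0,2]^p$ such that, with probability at least $1/3$,
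\[
d_1(T_n,A)\ge\tfrac14\quad\text{for all }A\text{ with }D_{FT}(A;\X)\ge\tau^*(\X)-\tfrac1{40}.
\]
\end{itemize}
\end{theorem}

In part (a), $W_t$ is the ball with centre $\theta$ and radius $\Phi^{-1}(1-t)$, where $\Phi$ is the standard normal distribution function. For $\tau=2/5$ and $\eta=1/20$, the quantities $\sigma$ and $R$ are therefore absolute constants, and Theorem \ref{main}(a) has the optimal order up to $\sqrt{\log(en/p)}$. Part (b) shows that the level cannot be left to the data in Theorem \ref{main}. There is no such obstruction for precise data, where the sample Tukey median has population depth $\tau^*-O(\sqrt{p/n})$.

\begin{remark}\label{counter}
Exact maximizers of the sample depth can fail to converge in $d_\infty$, even for a continuous fuzzy random variable with a unique Tukey median. Let $U$ be uniform on $(0,1)$. Independently, let $S$ equal $1/2$ with probability $1/2$ and be uniform on $(1/2,1)$ otherwise. Put
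\[
\X_\alpha:=[U,\ U+2\cdot\mathbf 1_{\{\alpha\le S\}}].
\]
Both endpoints have continuous distributions with unique medians. Hence the Tukey median is unique, with levels $[1/2,5/2]$ for $\alpha\le1/2$ and $[1/2,1/(2\alpha)]$ for $\alpha>1/2$. For odd $n$, with probability $1/2$ most of the $S_i$ exceed $1/2$. In that case most upper endpoints exceed $2$ at levels slightly above $1/2$. Every sample Tukey median has sample depth at least $1/2$, so it then lies at $d_\infty$ distance at least $1$ from the population one. Thus Theorem 3.9 of \citet{source} requires an additional hypothesis. The results above apply to this example without change.
\end{remark}

\section{Proofs of the results in Section \ref{results}}\label{proofs}

\begin{proof}[Proof of Proposition \ref{structure}]
For $t\in(0,1)$, let $q_t(u,\alpha):=\max\{c:\PP(s_\X(u,\alpha)\ge c)\ge t\}$. Then
\begin{equation}\label{wulff}
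\{x:h(x,\alpha)\ge t\}=\bigcap_{u\in\Sp}\{x:\langle x,u\rangle\le q_t(u,\alpha)\}
\end{equation}
is compact and convex for each $\alpha\in[0,1]$. The case $t=1$ follows by intersection. These sets decrease in $\alpha$. As $\beta\uparrow\alpha$, the events $\{s_\X(u,\beta)\ge c\}$ decrease to $\{s_\X(u,\alpha)\ge c\}$, so $(W_t)_\alpha=\bigcap_{\beta<\alpha}(W_t)_\beta$. This proves the first assertion.

Whenever $W_t\in\Fc$, evaluating $h$ at a support point gives $\PP(s_\X(u,\alpha)\ge w_t(u,\alpha))\ge t$ for $\alpha>0$. The level $\alpha=0$ is handled by \eqref{fatou}. Hence $D_{FT}(W_t;\X)\ge t$ if and only if
\begin{equation}\label{reach}
\PP\bigl(s_\X(u,\alpha)\le w_t(u,\alpha)\bigr)\ge t\qquad\text{for all }u\in\Sp,\ \alpha\in(0,1].
\end{equation}

Suppose that $D_{FT}(A;\X)\ge t$. Then $h(x,\alpha)\ge t$ for all $x\in A_\alpha$, so $A\subseteq W_t$, and \eqref{reach} is inherited from $A$. Thus $W_t$ is the largest fuzzy set of depth at least $t$ when $t<\tau^*$. As $t\uparrow\tau^*$, the non-empty compact sets $(W_t)_\alpha$ decrease to $(W_{\tau^*})_\alpha$ and their support functions converge. By \eqref{fatou}, the statement extends to $t=\tau^*$.

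Finally, let $t=1/(p+1)$ and fix $u$ and $\alpha>0$. Take a measurable selection $\xi\in\X_\alpha$ with $\langle\xi,u\rangle=s_\X(u,\alpha)$. By Rado's theorem there is an $x$ with $HD(x;\xi)\ge t$. Since $h(x,\alpha)\ge HD(x;\xi)$, we have $x\in(W_t)_\alpha$, and therefore
\[
\PP\bigl(s_\X(u,\alpha)\le w_t(u,\alpha)\bigr)\ge\PP(\langle\xi,u\rangle\le\langle x,u\rangle)\ge t .
\]
So $W_t\in\Fc$ and \eqref{reach} holds, which gives $\tau^*\ge1/(p+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{overlap}]
We may assume $n\ge p$, and we extend the sample to an infinite i.i.d.\ sequence. Write
\[
m(y):=\PP(y\in\Gamma),\qquad m_n(y):=\frac{\#\{i\le n:y\in\Gamma_i\}}n,\qquad \gamma:=\sup_ym(y).
\]

{\it Step 1.} Call a finite index set $S$ \emph{intersecting} if $\bigcap_{i\in S}\Gamma_i\ne\emptyset$. Let $\pi(S)$ be the point of least norm in that intersection, with $\pi(\emptyset)=0$. There is a subset $B\subseteq S$ with $|B|\le p$ and $\pi(B)=\pi(S)$. This is trivial if $\pi(S)=0$. Otherwise it follows from Helly's theorem, applied to the sets $\Gamma_i$, $i\in S$, and the open ball of radius $\|\pi(S)\|$ about the origin.

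We draw two consequences. First, if $K$ is a set of $k\ge p$ indices, then
\begin{equation}\label{count}
Y_K:=\{\pi(S):S\subseteq K\text{ intersecting}\}\quad\text{satisfies}\quad|Y_K|\le\sum_{j\le p}\binom kj\le\Bigl(\frac{ek}p\Bigr)^p .
\end{equation}
Second, removing an index outside $B$ does not change $\pi(S)$, so
\begin{equation}\label{loo}
\#\{i\in S:\pi(S\setminus\{i\})\notin\Gamma_i\}\le p .
\end{equation}

{\it Step 2.} Let $d(y,y')$ be the probability that $\Gamma$ contains exactly one of $y,y'$; this is a pseudometric. We claim that, for each $\zeta\in(0,1]$, the set
\[
Q_\zeta:=\{y:m(y)\ge\gamma-\zeta\}
\]
has a $10\zeta$-net for $d$ with at most $2(2e/\zeta)^p$ points.

Let $k=\lceil p/\zeta\rceil$ and $K=\{1,\dots,k\}$. For fixed $y\in Q_\zeta$, define
\[
y^\sharp:=\pi(\{i\in K:y\in\Gamma_i\})\in Y_K .
\]
Apply \eqref{loo} to $\{i\le k+1:y\in\Gamma_i\}$. By exchangeability,
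\[
\PP(y\in\Gamma_{k+1},\ y^\sharp\notin\Gamma_{k+1})\le\frac p{k+1}\le\zeta .
\]
Let $\ell$ be the conditional probability of this event given $\Gamma_1,\dots,\Gamma_k$. By Markov's inequality, $\ell\le2\zeta$ with probability at least $1/2$. Since $m(y^\sharp)\le\gamma$, in that case
\[
d(y,y^\sharp)=2\ell+m(y^\sharp)-m(y)\le5\zeta .
\]
Now let $y_1,\dots,y_N\in Q_\zeta$ have mutual distances greater than $10\zeta$. For some realization of $\Gamma_1,\dots,\Gamma_k$, at least $N/2$ of them satisfy $d(y_j,y_j^\sharp)\le5\zeta$. The corresponding points $y_j^\sharp$ are distinct, so \eqref{count} gives $N/2\le(2e/\zeta)^p$. A maximal separated set is the required net.

{\it Step 3.} We reduce the maximum to a finite set that is independent of the sample. Let $k=\lceil\sqrt{np}\,\rceil$ and $K=\{n+1,\dots,n+k\}$. Choose $S$ uniformly among the intersecting subsets of $\{1,\dots,n+k\}$ of maximal size. Then $|S|\ge n\max_ym_n(y)$, and the pairs $(\Gamma_i,\mathbf 1_{\{i\in S\}})$ are exchangeable.

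Put $y^\sharp=\pi(S\cap K)\in Y_K$. For $i\le n$, applying \eqref{loo} to $S\cap(K\cup\{i\})$ gives
\[
\PP(i\in S,\ y^\sharp\notin\Gamma_i)\le\frac p{k+1}.
\]
Summing over $i\le n$, we get $n\,\E m_n(y^\sharp)\ge\E|S|-k-np/k$. Hence
\begin{equation}\label{reduce}
\E\max_ym_n(y)\le\E\max_{y\in Y_K}m_n(y)+3\sqrt{p/n}.
\end{equation}

{\it Step 4.} Let $J\ge0$ be the least integer with $16^J\ge n/p$. Then
\begin{equation}\label{J}
(J+1)^2\le(J+1)2^J\le4^J\le4\sqrt{n/p}.
\end{equation}
Condition on the sets indexed by $K$. Then $Y:=Y_K$ is fixed, and $\log(2|Y|)\le Cp(J+1)$ by \eqref{count}. Put $Z_y:=m_n(y)-m(y)$.

If $y\in Y\setminus Q_{2^{-J}}$, then $m_n(y)-\gamma\le Z_y-2^{-J}\le2^JZ_y^2$. By \eqref{maximal} and \eqref{J},
\[
2^J\,\E\max_{y\in Y}Z_y^2\le\frac{Cp(J+1)2^J}n\le C\sqrt{\frac pn}.
\]

If $y\in Y\cap Q_{2^{-J}}$, then $m_n(y)-\gamma\le|Z_y|$, and $y\in Q_{2^{-j}}$ for all $j\le J$. For $0\le j\le J$, choose $y_j$ in the net of $Q_{2^{-j}}$ with $d(y,y_j)\le10\cdot2^{-j}$, and set $y_{J+1}=y$. Then
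\[
Z_y=Z_{y_0}+\sum_{j=0}^J(Z_{y_{j+1}}-Z_{y_j}).
\]
The pair $(y_j,y_{j+1})$ takes at most $e^{Cp(j+1)}$ values, and $d(y_j,y_{j+1})\le20\cdot2^{-j}$. Using \eqref{maximal} and \eqref{J} again,
\[
\E\max_{y\in Y\cap Q_{2^{-J}}}|Z_y|\le C\sum_{j=0}^J\left(\sqrt{\frac{2^{-j}p(j+1)}n}+\frac{p(j+1)}n\right)\le C\sqrt{\frac pn},
\]
where an empty maximum is read as $0$. The two cases and \eqref{reduce} prove the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
We drop $\alpha$ from the notation. The function $h_n$ is jointly upper semicontinuous in $x$ and in the $n$ level sets, so $\varphi_n(G)$ is measurable. Changing one observation changes it by at most $1/n$. By the bounded differences inequality, it suffices to prove
\[
|\E\varphi_n(G)-\varphi(G)|\le C\sqrt{p/n}.
\]
An open halfspace is an increasing union of closed ones, so by monotone convergence we may take $G$ closed.

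Fix $x\in G$. For $l\in\mathbb N$, consider the i.i.d.\ compact convex sets
\[
\Gamma_i^l:=\{y\in\R^p:\|y\|\le1,\ s_{\X_i}(y)-\langle x,y\rangle\le-1/l\}.
\]
By homogeneity, $\PP(y\in\Gamma^l_i)\le1-h(x)$ for every $y$. As $l\to\infty$, the largest fraction of these $n$ sets having a common point increases to $1-h_n(x)$. Theorem \ref{overlap} thus gives $\E h_n(x)\ge h(x)-C\sqrt{p/n}$. Taking the supremum over $x\in G$ bounds $\E\varphi_n(G)$ from below.

For the upper bound we may assume $\varphi(G)<1$. Take $t\in(\varphi(G),1)$. The intersection in \eqref{wulff} misses $G$, and the $2p$ halfspaces in the coordinate directions already have a compact intersection. By compactness and Helly's theorem, there are $u_0,\dots,u_p$ such that every $x\in G$ satisfies $\langle x,u_j\rangle>q_t(u_j)$ for some $j$. Consequently,
\[
\varphi_n(G)\le\max_{0\le j\le p}\PP_n\bigl(s_\X(u_j)>q_t(u_j)\bigr).
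\]
Each of these events has probability at most $t$, so $\E\varphi_n(G)\le t+C\sqrt{p/n}$ by \eqref{maximal}. Let $t\downarrow\varphi(G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{band}]
After a translation, all levels of all $W_t$ with $t\in[a,b]$ lie in the ball of radius $R$ about the origin. Let $\kappa:=p/(5n)$, and let $\delta_0$ be the threshold in Proposition \ref{key} with $z$ replaced by a number $z'$ to be chosen. For the uncorrupted sample, let $v_t(u,\alpha)$ be the support function of $\{x:h_n(x,\alpha)\ge t\}$, with infinite values allowed.

{\it Step 1.} Fix $t\in[a,b]$, $u\in\Sp$ and $\alpha>0$. The closed halfspace $\{x:\langle x,u\rangle\ge w_t(u,\alpha)\}$ has $\varphi\ge t$, while its interior has $\varphi\le t$. By Proposition \ref{key}, each of the inequalities
\begin{equation}\label{two}
v_{t-\delta_0}(u,\alpha)\ge w_t(u,\alpha),\qquad v_{t+\delta_0}(u,\alpha)\le w_t(u,\alpha)
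\end{equation}
fails with probability at most $e^{-z'}$. For $\alpha\in[0,1)$, the same is true of the inequality between right limits
\begin{equation}\label{right}
v_{t+\delta_0}(u,\alpha+)\le w_t(u,\alpha+).
\end{equation}
Indeed, take $\alpha_j\downarrow\alpha$ with $\alpha_j>\alpha$. If \eqref{right} fails, the second inequality in \eqref{two} fails at $\alpha_j$ for all large $j$, and Fatou's lemma applies.

{\it Step 2.} Keep $t$ and $u$ fixed. The function $w_t(u,\cdot)$ is non-increasing and left-continuous, with total variation at most $R$. Hence $(0,1]$ splits into at most $1+1/\kappa$ intervals $(\alpha',\alpha'']$ on each of which it varies by at most $\kappa R$. Require the first inequality in \eqref{two} at each $\alpha''$, and \eqref{right} at each $\alpha'$. Since $v$ is non-increasing in $\alpha$, these imply
\begin{equation}\label{allalpha}
v_{t-\delta_0}(u,\alpha)\ge w_t(u,\alpha)-\kappa R,\qquad v_{t+\delta_0}(u,\alpha)\le w_t(u,\alpha)+\kappa R
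\end{equation}
for all $\alpha\in(0,1]$.

Take a $\kappa$-net of $\Sp$ with at most $(3/\kappa)^p$ points. Take also a grid in $[a,b]$ that contains both endpoints, has mesh at most $\kappa$, and has at most $2+1/\kappa$ points. With $z'=z+Cp\log(en/p)$, a union bound shows that \eqref{allalpha} holds for all $u$ in the net and all $t$ in the grid, with probability at least $1-e^{-z}$. We work on this event, and choose $C_0$ so that $\delta\ge\eps+\delta_0+\kappa$.

{\it Step 3.} Let $t\in[a+\delta,b-\delta]$. Pick grid points $t_-\in[t-\delta,t-\delta+\kappa]$ and $t_+\in[t+\delta-\kappa,t+\delta]$. An $\eps$-corruption changes $h_n$ by at most $\eps$. So the set $L$ on which the corrupted function $h_n(\cdot,\alpha)$ is at least $t$ satisfies
\[
v_{t_+-\delta_0}(u,\alpha)\le v_{t+\eps}(u,\alpha)\le s_L(u)\le v_{t-\eps}(u,\alpha)\le v_{t_-+\delta_0}(u,\alpha).
\]
By \eqref{allalpha}, for $u$ in the net,
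\[
w_{t+\delta}(u,\alpha)-\kappa R\le s_L(u)\le w_{t-\delta}(u,\alpha)+\kappa R .
\]
In particular $L\ne\emptyset$ for every $\alpha$, whence $t\le t_n$ and $L=(W^n_t)_\alpha$. The upper bound shows that the compact set $L$ lies in the ball of radius $(1+\kappa)R/(1-\kappa)\le3R$. Thus $s_L$ is $3R$-Lipschitz in $u$, while $w_{t\pm\delta}$ are $R$-Lipschitz. The last display therefore extends to all $u\in\Sp$ with $5\kappa R=Rp/n$ in place of $\kappa R$. The case $\alpha=0$ follows by taking limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The depth bound is \eqref{deep}. We work on the event of Theorem \ref{band} with $a=\tau-\eta$ and $b=\tau+2\eta$. Since $\delta\le\eta$, it covers every $t\in[\tau,\tau+\eta]$. Part (a) follows by integrating the band, because
\begin{align*}
\int_\tau^{\tau+\eta}(w_{t-\delta}-w_t)\,dt&=\int_{\tau-\delta}^{\tau}(w_t-w_{t+\eta})\,dt\le\sigma\delta,\\
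\int_\tau^{\tau+\eta}(w_t-w_{t+\delta})\,dt&=\int_{\tau}^{\tau+\delta}(w_t-w_{t+\eta})\,dt\le\sigma\delta .
\end{align*}

For (b), fix $u$ and $\alpha>0$. The interval $I:=[w_b(u,\alpha),w_a(u,\alpha)]$ has length at most $\sigma$. For $t\in[\tau,\tau+\eta]$, the value $w_t(u,\alpha)$ lies in $I$ and $w^n_t(u,\alpha)$ lies within $Rp/n$ of $I$. Hence, at $(u,\alpha)$,
\[
|w^n_t-w_t|\le\frac{Rp}n+\int_I\bigl|\mathbf 1_{\{w^n_t\ge c\}}-\mathbf 1_{\{w_t\ge c\}}\bigr|\,dc .
\]
Let $G_{u,c}:=\{x:\langle x,u\rangle\ge c\}$. By compactness of the sets \eqref{wulff}, $w_t(u,\alpha)\ge c$ if and only if $\varphi(G_{u,c},\alpha)\ge t$. The same equivalence holds for the corrupted sample, as $t\le t_n$. Integrating in $t$, and recalling that corruption changes $\varphi_n$ by at most $\eps$, we obtain
\begin{equation}\label{pointwise}
|s_{M_n}(u,\alpha)-s_M(u,\alpha)|\le\frac{Rp}n+\frac{\sigma\eps+V(u,\alpha)}\eta ,
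\end{equation}
where
\[
V(u,\alpha):=\int_I|\varphi_n(G_{u,c},\alpha)-\varphi(G_{u,c},\alpha)|\,dc
\]
refers to the uncorrupted sample.

Let $q:=r+z$. Proposition \ref{key} and Minkowski's integral inequality give
\[
\bigl(\E V(u,\alpha)^q\bigr)^{1/q}\le C\sigma\sqrt{(p+q)/n}.
\]
By Fubini's theorem and Markov's inequality, the norm of $V$ in $L^q(\Sp\times[0,1])$ exceeds $e$ times this bound with probability at most $e^{-q}\le e^{-z}$. That norm dominates the $L^r$ norm, so (b) follows from \eqref{pointwise}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adaptive}]
{\it Step 1.} We show that $\liminf_n\hat\tau_n\ge\tau^*$. Let $E_n$ be the event that $\X_0$ lies in the ball of radius $n$ about the origin, so that $\PP(E_n)\to1$. Take a $1/(3n^2)$-net of $\Sp$ and a grid of mesh $1/(3n)$ in $[-n-1,n+1]$, both of size polynomial in $n$. For every $u$ and $c\in[-n,n]$, there are $u'$ in the net and $c'$ in the grid such that, for all $\alpha$,
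\[
E_n\cap\{s_\X(u,\alpha)\le c\}\ \subseteq\ E_n\cap\{s_\X(u',\alpha)\le c'\}\ \subseteq\ \{s_\X(u,\alpha)\le c+1/n\}.
\]
The case $c>n$ reduces to $c=n$, and for $c<-n$ the first event is empty.

For fixed $(u',c')$ the middle events are nested in $\alpha$. By the VC inequality, the probability that one of their frequencies deviates from its mean by more than $\zeta$ is at most $8(n+1)e^{-n\zeta^2/32}$. A union bound and the Borel--Cantelli lemma give, almost surely,
\[
\limsup_n\ \sup_{u,\alpha,c}\ \bigl[\PP(s_\X(u,\alpha)\le c)-\PP_n(s_\X(u,\alpha)\le c+1/n)\bigr]\le0 .
\]
The same argument applies to $-s_\X$. Hence $\liminf_n\widetilde D_n(W_{\tau^*})\ge\tau^*$.

{\it Step 2.} We show that $\limsup_n\hat\tau_n\le\tau^*$. Let $\mathcal U\subseteq\Sp$ be countable and dense, and contain the coordinate directions $\pm e_j$. Almost surely, the frequencies of the events $\{s_\X(u,\alpha)\le c\}$ and $\{s_\X(u,\alpha)\ge c\}$ converge to their probabilities for all $u\in\mathcal U$ and all rational $\alpha$ and $c$. Fix such an outcome, and suppose that $\widetilde D_n(A_n)\ge t>0$ along a subsequence.

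Let $\alpha\in(0,1]$ be rational. The sets $(A_n)_\alpha$ are bounded, because $\PP(s_\X(\pm e_j,\alpha)\ge c)<t$ for large $c$. By Blaschke's selection theorem, a further subsequence converges to a non-empty compact convex set $K$. Approximating $s_K(u)$ by rationals from either side gives
\[
\PP(s_\X(u,\alpha)\le s_K(u))\ge t,\qquad\PP(s_\X(u,\alpha)\ge s_K(u))\ge t
\]
for $u\in\mathcal U$, and then for all $u$ by \eqref{fatou}. Thus $K\subseteq(W_t)_\alpha$, and \eqref{reach} holds at $\alpha$. The choice $\alpha=1$ shows that $W_t\in\Fc$. By left-continuity and \eqref{fatou}, condition \eqref{reach} holds at all levels. Therefore $t\le\tau^*$.

{\it Step 3.} Apply Theorem \ref{band} with $a=\tau^*-4\eta>0$, $b=\tau^*$, $\eps=0$ and $z=2\log n$. Almost surely its conclusion holds for all large $n$, and $\delta':=\delta+|\hat\tau_n-\tau^*|\to0$. Integrating as in the proof of Theorem \ref{main}(a), the distance in the statement is eventually at most $R\delta'/\eta+Rp/n$. The depth bound is \eqref{deep}.
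\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(a) The depth condition implies that
\[
g(\theta,u):=\int_0^1s_{T(\theta)}(u,\alpha)\,d\alpha-\langle\theta,u\rangle
\]
satisfies $|g|\le\Phi^{-1}(1-\tau)$. Give $\theta$ the prior $N(0,L^2I_p)$, and let $\theta'$ be a conditionally independent draw from the posterior. The pair $(\theta,\theta')$ is Gaussian and exchangeable. Hence $\Delta:=\theta-\theta'$ and $\mu:=(\theta+\theta')/2$ are independent, with
\[
\Delta\sim N(0,2vI_p),\qquad \mu\sim N(0,(L^2-v/2)I_p),\qquad v=(n+L^{-2})^{-1}.
\]
With $u=\Delta/\|\Delta\|$, the triangle inequality gives
\begin{align*}
2\sup_\theta\E_\theta\,d_1(T_n,T(\theta))&\ge\E\,d_1(T(\theta),T(\theta'))\\
&\ge\E\|\Delta\|+\E\bigl[g(\mu+\Delta/2,u)-g(\mu-\Delta/2,u)\bigr].
\end{align*}
Given $\Delta$, the total variation distance between the laws of $\mu\pm\Delta/2$ is $O(\|\Delta\|/L)$. Since $g$ is bounded, the last term vanishes as $L\to\infty$. Finally, comparing the Euclidean and $\ell_1$ norms, $\E\|\Delta\|\ge\sqrt{4vp/\pi}$, and the limit of this bound exceeds $\sqrt{p/n}$.

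(b) We use planar sets, placed in the first two coordinates; this does not change their depths. Let $N=2^{n+2}$ and $k(\alpha):=\min\{N,1+\lfloor2N(1-\alpha)\rfloor\}$. Draw independent fair bits $b_1,\dots,b_N$ and, independently, one of three types, with probabilities $0.3$, $0.3$ and $0.4$. Writing $k=k(\alpha)$, put
\[
\X_\alpha:=\begin{cases}
[0,1]\times[0,(k+b_k)/N]&\text{for type 1},\\
[0,1]\times[0,k/N]&\text{for type 2},\\
\{x:0\le x_1\le2,\ 0\le x_2\le(k+x_1/2)/N\}&\text{for type 3}.
\end{cases}
\]
These sets are nested and left-continuous in $\alpha$, so they define a fuzzy random variable. Let $P_0$ be the law of the bits and the type, and let $P_j$ be that law conditioned on $b_j=1$. The functional
\[
\psi(A):=\int_0^{1/2}s_A(e_1,\alpha)\,d\alpha
\]
is $1$-Lipschitz for $d_1$. Say that $A$ is \emph{almost deepest} if its depth is at least $\tau^*-1/40$.

Under $P_0$, each level of $\X$ equals the corresponding level of the type 2 set with probability $0.45$. So $\tau^*\ge0.45$, and an almost deepest $A$ has depth greater than $0.4$. Only type 3 extends beyond $x_1=1$. Hence $s_A(e_1,\cdot)\le1$ and $\psi(A)\le1/2$.

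Under $P_j$, Proposition \ref{structure} in the plane gives $\tau^*\ge1/3$, so an almost deepest $A$ has depth greater than $0.3$. Take $\alpha>1/2$ with $k(\alpha)=j$. At that level, only type 2 fails to reach the height $x_2=(j+1)/N$, so $A_\alpha$ reaches it. Only type 1 leaves the halfspace $x_2\le(j+x_1/2)/N$, so $A_\alpha$ stays in it. Thus $A_\alpha$ contains a point with $x_1\ge2$, and $\psi(A)\ge1$.

The density of $N^{-1}\sum_jP_j^{\otimes n}$ with respect to $P_0^{\otimes n}$ is an average of $N$ independent variables with mean $1$ and variance $2^n-1$. The total variation distance between these two laws is therefore at most $\frac12\sqrt{2^n/N}=\frac14$. Consequently, either $\psi(T_n)\ge3/4$ has probability at least $3/8$ under $P_0$, or $\psi(T_n)<3/4$ has probability at least $3/8$ under some $P_j$. In either case, $T_n$ is then at distance at least $1/4$ from every almost deepest set.
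\end{proof}

\section{On the computability of the fuzzy Tukey centre}\label{comp}

Each positive level of $M_n$ is computed from the same level of the data, once $t_n$ is known. Neither an infimum over $\alpha$ nor a search over fuzzy sets is needed. Moreover, $W^n_t$ is constant for $t\in(k/n,(k+1)/n]$, so the integral in Definition \ref{centre} is a finite sum.

For $p=1$ and such a $t\le t_n$, the interval $(W^n_t)_\alpha$ runs from the $(k+1)$-th smallest lower endpoint to the $(k+1)$-th largest upper endpoint. Sorting therefore suffices. In higher dimensions the following applies.

\begin{proposition}\label{algorithm}
\begin{itemize}
\item[(a)] Let $\alpha>0$. Suppose that the sets $(\X_i)_\alpha$ are polytopes with $N$ vertices in total, and that these vertices affinely span $\R^p$. Let $\mathcal H$ be the family of at most $2\binom Np$ closed halfspaces whose boundaries are spanned by vertices. For $(k+1)/n\le t_n$, the set $(W^n_{(k+1)/n})_\alpha$ is the intersection of the members of $\mathcal H$ that contain at least $n-k$ of the polytopes.
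\item[(b)] For arbitrary fuzzy data, let $M_{n,m}$ be the fuzzy set whose levels on $((j-1)/m,j/m]$ equal $(M_n)_{j/m}$, for $j=1,\dots,m$. Then, for every $r\in[1,\infty)$,
\[
\rho_r(M_{n,m},M_n)\le m^{-1/r}\diam(M_n)_0 .
\]
\end{itemize}
\end{proposition}

If the vertices in (a) do not span $\R^p$, one works in their affine hull. Thus $s_{M_n}(u,\alpha)$ is a weighted average of the values of at most $n$ linear programs, whose size is polynomial when $p$ is fixed. By (b), a grid of $\lceil n/p\rceil$ levels retains the order $\sqrt{p/n}$ in $\rho_2$, whatever the shape of the membership functions.

\section{Concluding remarks}\label{concl}

The failure of the VC property does not prevent distribution-free inference for fuzzy location. At any prescribed level below the maximal depth, Theorem \ref{main} estimates a deep fuzzy set at the rate familiar from Gaussian vectors, up to a logarithm in $d_\infty$. Below $1/(p+1)$ this covers every fuzzy random variable. The difference from precise data appears when the level has to adapt to the distribution. Almost maximal depth is then attainable in the limit at every distribution, by Theorem \ref{adaptive}, but for $p\ge2$ it is not attainable uniformly, by Theorem \ref{lower}(b).

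We do not know whether the logarithm in Theorem \ref{main}(a) is needed for this centre. It comes from the union bound in Theorem \ref{band}, and it is absent in the metrics $\rho_r$. The limit distribution of $M_n$ is also left open.

\section*{Appendix to Section \ref{comp}}

\begin{proof}[Proof of Proposition \ref{algorithm}]
(a) Write $K_i=(\X_i)_\alpha$. We have $h_n(x,\alpha)\le k/n$ if and only if some hyperplane strictly separates $x$ from $n-k$ of the $K_i$. Hence
\[
(W^n_{(k+1)/n})_\alpha=\bigcap_{|S|=n-k}\conv\Bigl(\bigcup_{i\in S}K_i\Bigr).
\]
It suffices to show that each of these hulls, say $Q$, is an intersection of members of $\mathcal H$. Add data vertices to $Q$ one at a time, each outside the current affine hull, until the convex hull $Q'$ has dimension $p$. Every facet hyperplane of $Q'$ is spanned by data vertices. Also, $Q$ is either $Q'$ or a face of it. Hence $Q$ is the intersection of the facet halfspaces of $Q'$ and some of their opposites, all of which belong to $\mathcal H$.

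(b) Fix $u$ and put $\Delta_j:=s_{M_n}(u,(j-1)/m)-s_{M_n}(u,j/m)\ge0$. On the $j$-th interval the two support functions differ by at most $\Delta_j$, and $\sum_j\Delta_j\le\diam(M_n)_0$. The integral over $\alpha$ of the $r$-th power of the difference is thus at most $m^{-1}(\diam(M_n)_0)^r$. Integrating over $u$ completes the proof.
\end{proof}

\end{document}
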